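# Learning to co-locate: symmetric interference lowers the long-horizon minimax regret on two GPUs but not on three

Claude

*Autonomous unpublished manuscript*

**Abstract** Online schedulers for edge inference observe the latency of a model only after placing it. Ji et al. analyze such a scheduler with the latencies treated as exogenous, and propose learning a pairwise interference matrix as an extension. We determine the regret that this extension can achieve for the placement decision. There are $I\ge2$ identical GPUs, each hosting $k\ge3$ models. Every model is placed once per time slot and reports only its own latency. Regret is measured against the per-slot optimums, whose path length is at most a known $V$. Let $\Lambda=1+V/\sqrt{Ik}$, and let the horizon $T$ be at least $\Lambda$ times a fixed polynomial in $Ik$. We prove that the minimax regret is $I^{3/2}k^2\sqrt{T\Lambda}$ up to logarithmic factors. If the interference is symmetric, the rate falls to $k^{3/2}\sqrt{T\Lambda}$ on two GPUs, but is unchanged on three or more. The main construction uses a third GPU to hide the effect of a placement decision from the models that the decision moves. The matching algorithms are not polynomial-time.

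**Keywords** edge AI, interference, GPU, online learning, minimax regret

## 1 Introduction

Edge inference services place several neural networks on one GPU, and these models slow each other down [1, 2]. Ji et al. [1] handle this interference through latency coefficients that are revealed after each decision. They bound the regret against the per-slot optimums in terms of how much those optimums and the constraints vary.

However, their analysis holds the coefficients fixed when it compares two placements, although a different placement would produce different latencies. Their conclusion proposes adding a learned pairwise interference matrix to a baseline latency, and anticipates sublinear regret if the cumulative estimation error is sublinear. Determining what this proposal can achieve raises three difficulties.

First, the feedback is partial. A model reports the sum of the interference from its neighbors, which is less than one number per pair and more than the total latency.

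Second, the baseline latencies fluctuate. These fluctuations do not change which placement is best, but they can mask the interference.

Third, symmetry appears to help. If two models slow each other equally, then the harm that a model causes equals the harm that it suffers, and the latter is part of its own report.

Existing results do not resolve these points. For $J=Ik$ models and a fixed optimum, a general linear bandit algorithm [3] gives regret $O(J^{5/2}\sqrt{T\ln I})$ from the total latency alone. The lower bounds for combinatorial bandits [4, 5] concern other feedback and other action sets.

In this study, we prove the following minimax rates, up to logarithmic factors, for $k\ge3$ and $T\ge J^{C}\Lambda$. Here $C$ is an absolute constant.

| Interference | $I=2$ | $I\ge3$ |
|---|---|---|
| Arbitrary pairwise | $k^2\sqrt{T\Lambda}$ | $I^{3/2}k^2\sqrt{T\Lambda}$ |
| Symmetric pairwise | $k^{3/2}\sqrt{T\Lambda}$ | $I^{3/2}k^2\sqrt{T\Lambda}$ |

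On two GPUs, the reports determine a product of a symmetric matrix with the placement vector, and this saves a factor $\sqrt k$. On three GPUs, a pair of models can leave a GPU and separate from each other in the same move. We choose symmetric weights so that these two changes cancel in both of their reports. The cost of the move is then visible only in a large block of other models, where one common fluctuation masks it.

Section 2 formulates the problem. Section 3 designs the algorithms, and Section 4 states and proves the bounds. Section 5 discusses related work, and Section 6 concludes.

## 2 System model and problem formulation

### 2.1 Interference-aware latency

There are $I\ge2$ identical GPUs and $J=Ik$ models, with $k\ge3$. A *placement* $\pi$ assigns every model to one GPU, with $k$ models on each GPU. Its indicator vector is $y(\pi)\in\{0,1\}^{I\times J}$. We write $\pi(j)$ for the set of models on the GPU of $j$, including $j$. We write $[j\sim l]$ for the indicator of $l\in\pi(j)$.

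The input at slot $t$ is a baseline vector $\beta_t\in[0,1]^J$ and an interference matrix $W_t\in[0,1]^{J\times J}$. The latency of model $j$ and the total latency are

$$c_{j,t}(\pi)=\beta_{j,t}+\frac1k\sum_{l\in\pi(j)}W_t(j,l)\in[0,2],\qquad f_t(\pi)=\sum_jc_{j,t}(\pi).\tag{1}$$

This is a baseline plus a bounded pairwise correction, as proposed in [1, Section 7]. The input is *symmetric* if every $W_t$ is symmetric.

We study only the placement decision of [1], and omit dispatching, energy and accuracy. All our constraints hold in every slot, so there is no constraint violation to measure.

### 2.2 Problem formulation

The input sequence is fixed in advance and is unknown. At slot $t$, a randomized algorithm chooses $\pi_t$ and then observes the $J$ numbers $c_{j,t}(\pi_t)$. Its regret is

$$Reg_T=\mathbb E\sum_{t=1}^Tf_t(\pi_t)-\sum_{t=1}^T\min_\pi f_t(\pi).$$

Each placement is thus charged the interference that it would itself cause. An input has *variation at most $V$* if some minimizers $\pi_t^*$ of $f_t$ satisfy

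$$\sum_{t<T}\|y(\pi^*_{t+1})-y(\pi^*_t)\|_2\le V.$$

Put $\Lambda=1+V/\sqrt J$. Let $R^{\rm all}$ be the infimum, over algorithms that know $T$ and $V$, of the worst regret on inputs of variation at most $V$. Define $R^{\rm sym}$ in the same way for symmetric inputs.

## 3 Online algorithm design

Both algorithms are entropic mirror descent [5, 6], with a mixing step of the kind used for tracking [7, 8]. Each represents a placement by a positive semidefinite matrix $Y(\pi)$, so that $f_t(\pi)=\langle L_t,Y(\pi)\rangle$ for a symmetric matrix $L_t$.

Let $\mathcal K$ be the convex hull of the matrices $Y(\pi)$. Let $U$ be their uniform average, which will be positive definite. Define

$$\Delta(Y\|X)=\operatorname{tr}Y(\ln Y-\ln X)-\operatorname{tr}Y+\operatorname{tr}X.$$

**Algorithm 1** (parameters $\eta>0$ and $0<\alpha\le1/2$). Set $X_1=U$. For $t=1,\dots,T$:

1. Put $\bar X_t=(1-\alpha)X_t+\alpha U$, and draw $\pi_t$ with $\mathbb E\,Y(\pi_t)=\bar X_t$.
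2. Observe the latencies and form an estimate $\hat L_t$ of $L_t$.
3. Put $X'_t=\arg\min_{X\in\mathcal K}\ \eta\langle\hat L_t,X\rangle+\Delta(X\|X_t)$.
4. Put $X_{t+1}=\mathrm{Mix}(X'_t)$.

### 3.1 Configuration mechanism for arbitrary interference

Here all matrices in Algorithm 1 are diagonal and are indexed by the $k$-sets $S$ of models. The matrix $Y(\pi)$ indicates the $I$ sets used by $\pi$. The entry $L_t(S)$ is the total latency of a GPU that hosts $S$. With $+$ denoting the pseudoinverse, set

$$\Sigma_j=\sum_{S\ni j}\bar X_t(S)\mathbf 1_S\mathbf 1_S^\top,\qquad \hat L_t(S)=\sum_{j\in S}c_{j,t}(\pi_t)\,\mathbf 1_S^\top\Sigma_j^+\mathbf 1_{\pi_t(j)}.\tag{2}$$

To define $\mathrm{Mix}(X)$, draw an integer $d\ge0$ with probability $(1-1/T)T^{-d}$. Relabel the models by $d$ independent uniform transpositions, and take the expected image of $X$. This map preserves $\mathcal K$.

### 3.2 Spectral mechanism for symmetric interference on two GPUs

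Encode $\pi$ by $x\in\{\pm1\}^J$ with $x\perp\mathbf 1$. Since $[j\sim l]=(1+x_jx_l)/2$, equation (1) becomes

$$c_{j,t}(\pi)=x_j(\widetilde W_tx)_j,\qquad \widetilde W_t=\operatorname{diag}(\beta_t+W_t\mathbf 1/J)+W_t/J.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. We take $Y(\pi)=xx^\top$ and $L_t=\Pi\widetilde W_t\Pi$, both as operators on $\mathbf 1^\perp$. By (3), the feedback for the played vector $x$ determines $\zeta=L_tx$. Let $\hat L_t$ be the unique solution of

$$\bar X_t\hat L_t+\hat L_t\bar X_t=\zeta x^\top+x\zeta^\top,\tag{4}$$

and put $\mathrm{Mix}(X)=(1-1/T)X+U/T$. Equation (4) has the same form as the equation for the symmetric logarithmic derivative in quantum estimation [9].

## 4 Performance analysis

**Theorem 1 (lower bounds).** There are absolute constants $c>0$ and $C\ge1$ such that the following hold for all $k\ge3$, $V\ge0$ and $T\ge J^C\Lambda$.

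- (a) If $I\ge3$, then $R^{\rm all}\ge R^{\rm sym}\ge c\,I^{3/2}k^2\sqrt{T\Lambda}$.
- (b) If $I=2$, then $R^{\rm all}\ge c\,k^2\sqrt{T\Lambda}$.
- (c) If $I=2$, then $R^{\rm sym}\ge c\,k^{3/2}\sqrt{T\Lambda}$.

For $V=0$, these bounds hold even if $W_t$ is constant in time.

*Proof.* See Section 4.1. Proposition 1, via Lemma 1, reduces the problem to a combinatorial construction. Lemmas 2–4 supply the three constructions.

**Theorem 2 (upper bounds).** For all $I\ge2$, $k\ge3$, $V\ge0$ and $T\ge2$,

$$R^{\rm all}\le7J\sqrt{kT\Gamma_1},\qquad\Gamma_1=J\ln(eI)+2I+V\sqrt J\ln(TJ^2).$$

If $I=2$, then also

$$R^{\rm sym}\le9J\sqrt{T\Gamma_2},\qquad\Gamma_2=J\ln J+2J+V\sqrt{2J}\ln(TJ).$$

*Proof.* See Section 4.2, via Lemmas 5–7.

**Corollary 1.** For $k\ge3$ and $T\ge J^C\Lambda$, every rate in the table of Section 1 is correct within a factor $O(\sqrt{\ln T})$. If also $V=0$, then $R^{\rm sym}=\Theta(k^2\sqrt T)$ on three GPUs, whereas $R^{\rm sym}=O(k^{3/2}\sqrt{T\ln k})$ on two.

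*Proof.* In this range $\Gamma_1,\Gamma_2=O(J\Lambda\ln T)$. Also $J^{3/2}k^{1/2}=I^{3/2}k^2$. Now compare the two theorems. ∎

**Interpretation.** Suppose that the best placement never changes and that $\varepsilon$ is sufficiently small. Up to logarithms, reaching average regret $\varepsilon$ per model takes $Ik^2/\varepsilon^2$ slots in the worst case. Symmetry reduces this to $k/\varepsilon^2$ on two GPUs, and gives no polynomial saving on more.

**Running time.** Theorem 1 applies to algorithms with unlimited computation, and Algorithm 1 is not claimed to be efficient. Indeed, take $I=2$, $\beta_t=0$, and $W_t$ equal to the adjacency matrix of the complement of a graph. A polynomial-time algorithm with regret $\mathrm{poly}(J)\sqrt T$ would then find a minimum bisection of the graph in randomized polynomial time. That problem is NP-hard [10].

### 4.1 Proof of Theorem 1

For probability laws $P$ and $Q$, write $\rho(P,Q)=\int\sqrt{dP\,dQ}$ and $h^2=1-\rho$. Recall that $\mathrm{TV}\le\sqrt{1-\rho^2}$. We need a weak chain rule for $h^2$. Stronger ones are known (see [11]), but this one has a short proof.

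**Lemma 1.** Let $P$ and $Q$ be laws of $(O_0,\dots,O_T)$ with the same law of $O_0$. Let $P_t$ and $Q_t$ be their conditional laws of $O_t$ given the past, and put $h_t^2=h^2(P_t,Q_t)$. If $\mathbb E_P\sum_th_t^2\le\epsilon$, then $\mathrm{TV}(P,Q)\le3\epsilon^{1/3}$.

*Proof.* We may assume $0<\epsilon<1$. Put $\theta=\epsilon^{2/3}$. Let $Q'$ use $Q_t$ as long as $\sum_{s\le t}h_s^2\le\theta$, and use $P_t$ afterwards. Along every path, the values of $h^2$ between the steps of $P$ and $Q'$ sum to at most $\theta$.

Suppose that a history has used an amount $s$ of this budget. By backward induction, the two continuations have $\rho\ge1-\theta+s$. The induction step is $(1-a)(1-\theta+s+a)\ge1-\theta+s$, which holds for $0\le a\le\theta-s$. Hence $\rho(P,Q')\ge1-\theta$ and $\mathrm{TV}(P,Q')\le\sqrt{2\theta}$.

The laws $Q$ and $Q'$ agree on subsets of $\mathcal E=\{\sum_th_t^2\le\theta\}$. By Markov's inequality, every event $F$ satisfies

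$$P(F)-Q(F)\le P(\mathcal E^c)+P(F\cap\mathcal E)-Q'(F\cap\mathcal E)\le\epsilon/\theta+\sqrt{2\theta}\le3\epsilon^{1/3}.\qquad∎$$

A *pair function* is a function $\Phi(\pi)=w_0+\sum_{j<l}w_{jl}[j\sim l]$ with integer coefficients. We use one to penalize the placements that reveal too much.

**Definition 1.** A *hiding system* with positive integer parameters $N\le J^2$ and $q,b\le J$ consists of the following data.

- A pair function $\Phi\ge0$, whose coefficients are at most $B=J^{C_0}$ in absolute value, for an absolute constant $C_0$. A placement is *legal* if $\Phi(\pi)=0$.
- A set of $N$ *features*. For each legal $\pi$, an indicator $\phi_\tau(\pi)\in\{0,1\}$ says whether feature $\tau$ is *active*.
- For each feature $\tau$, a matrix $D_\tau\in[-J,J]^{J\times J}$ and a block $A_\tau$ of $b$ models. Any two blocks are equal or disjoint.

These data must satisfy three conditions.

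- **H1.** For legal $\pi$ and all $j$ and $\tau$, we have $\sum_{l\in\pi(j)}D_\tau(j,l)=\phi_\tau(\pi)\mathbf 1[j\in A_\tau]$.
- **H2.** Every legal placement has at most $N/q$ active features.
- **H3.** There is a graph on the features, of maximum degree at most $3(q-1)$, in which every independent set is the set of active features of some legal placement.

**Proposition 1.** Suppose that a hiding system exists and that $T\ge J^C$, where the integer $C$ depends only on $C_0$. Then there is a random input on which every algorithm has expected regret at least $5\cdot10^{-6}\,bN\sqrt{T/q}$. In every realization, the matrix $W_t$ and the set of optimal placements are constant in time. The input is symmetric if all the $D_\tau$ are symmetric.

*Proof.* **The input.** Put

$$p=\frac1{2q},\qquad\delta=10^{-4}\sqrt{q/T},\qquad\gamma=\frac1{4Bk}.$$

Choose $C$ large enough that

$$\delta NJ^6\le\gamma.\tag{5}$$

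Draw independent signs $\sigma_\tau$, each equal to $-1$ with probability $p$. Let $w$ be the symmetric matrix of the coefficients $w_{jl}$, with zero diagonal. In every slot use

$$W=\tfrac12\mathbf 1\mathbf 1^\top+\frac w{4B}+k\delta\sum_\tau\sigma_\tau D_\tau.$$

By (5), its entries lie in $[0,1]$.

In each slot, draw independent variables $Z_j$ for the models and $Z_A$ for the distinct blocks, all with density $30z^2(1-z)^2$ on $[0,1]$. Set $\beta_{j,t}=(Z_j+Z_A)/2$ if $j$ lies in block $A$, and $\beta_{j,t}=Z_j/2$ if $j$ lies in no block.

**The costs.** We have $f_t=K_t+F$, where $K_t$ does not depend on the placement and

$$F(\pi)=2\gamma\Phi(\pi)+\delta\sum_\tau\sigma_\tau\sum_j\sum_{l\in\pi(j)}D_\tau(j,l).$$

So the optimal placements do not depend on $t$. If $\pi$ is legal, H1 gives $F(\pi)=\delta b\sum_\tau\sigma_\tau\phi_\tau(\pi)$. Otherwise $F(\pi)\ge2\gamma-\delta NJ^3\ge\gamma$.

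In the graph of H3, the negative features that have no negative neighbor form an independent set. Its expected size is at least

$$Np(1-p)^{3(q-1)}\ge Npe^{-3/2}\ge Np/5.$$

Hence $\mathbb E\min F\le-\delta bpN/5$.

Let $n_\times$ count the slots in which the algorithm plays an illegal placement. Let $n_\tau$ count the legal slots in which $\tau$ is active. Let $P_\tau^\pm$ be the joint law of the other signs, the algorithm's random seed and the observations, given $\sigma_\tau=\pm1$. Write $\mathrm{TV}_\tau=\mathrm{TV}(P^+_\tau,P^-_\tau)$. Since $p\le1/2$,

$$\mathbb E[\sigma_\tau n_\tau]=(1-p)\mathbb E_\tau^+n_\tau-p\,\mathbb E_\tau^-n_\tau\ge-pT\,\mathrm{TV}_\tau.$$

Therefore

$$\mathbb E\,Reg_T\ge\gamma\,\mathbb En_\times+\delta bpT\Big(\frac N5-\sum_\tau\mathrm{TV}_\tau\Big).\tag{6}$$

**The information.** Let $\psi$ be the square root of the noise density, extended by zero to $\mathbb R$. It is Lipschitz, and $\int(\psi')^2=10$. Thus $\frac12\|\psi-\psi(\cdot-s)\|_2^2\le5s^2$. Since $\rho$ is multiplicative over independent coordinates, shifting the noise vector $Z$ by a vector $s$ gives $h^2\le5\|s\|_2^2$. Passing from $Z$ to the observations cannot increase $h^2$.

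Fix the other signs, the seed and the past. These determine $\pi_t$. Now flip $\sigma_\tau$.

- If $\pi_t$ is legal, H1 shows that the observation shifts by $2\delta\phi_\tau(\pi_t)\mathbf 1_{A_\tau}$. This equals the effect of shifting the single variable $Z_{A_\tau}$ by $4\delta\phi_\tau(\pi_t)$. So $h_t^2\le80\delta^2\phi_\tau(\pi_t)$.
- If $\pi_t$ is illegal, each observed coordinate shifts by at most $2\delta J^2$. Shifting the variables $Z_j$ instead gives $h_t^2\le80\delta^2J^5$.

The event $\sigma_\tau=1$ has probability at least $1/2$. Hence

$$\epsilon_\tau:=\mathbb E_\tau^+\sum_th_t^2\le160\delta^2\,\mathbb E[n_\tau+J^5n_\times].\tag{7}$$

**Conclusion.** Suppose first that $\mathbb En_\times>T/(qJ^5)$. By (5), $\gamma\,\mathbb En_\times\ge\delta NJT/q\ge2\delta bpTN$. So the right side of (6) is at least $\delta bpTN$.

Otherwise, H2 and (7) show that the average of the $\epsilon_\tau$ is at most $320\delta^2T/q=3.2\cdot10^{-6}$. By Lemma 1 and concavity, the average of the $\mathrm{TV}_\tau$ is below $1/10$.

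In both cases, the regret is at least $\delta bpTN/10=5\cdot10^{-6}\,bN\sqrt{T/q}$. ∎

The next lemma is the main construction.

**Lemma 2.** Let $I\ge3$, $q=\lfloor(I+1)/4\rfloor$ and $b=\lfloor k/3\rfloor$. There is a hiding system with $N=bq^2$ in which every $D_\tau$ is symmetric.

*Proof.* **The models.** The indices $a$ and $i$ range over $\{0,\dots,q-1\}$. The index $i'$ ranges over $\{0,\dots,2q-2\}$, and the *group* $g$ ranges over $\{1,\dots,b\}$. Choose the following distinct models:

- blocks $A_a$ of size $b$, each with a distinguished member $z_a$;
- markers $s_i$ and $s'_{i'}$;
- movable models $u_{g,i}$ and $v_{g,i'}$.

This uses at most $(4q-1)(b+1)\le J$ models. The remaining models are fillers.

**The legal placements.** We enforce four conditions.

1. The $4q-1$ models $z_a,s_i,s'_{i'}$ are on distinct GPUs, and all of $A_a$ is with $z_a$.
2. Each $u_{g,i}$ is with $s_i$ or with some $z_a$. Each $v_{g,i'}$ is with $s'_{i'}$ or with some $z_a$. No GPU has two $u$'s of one group or two $v$'s of one group.
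3. The GPU of $z_a$ has a $u$ of group $g$ if and only if it has a $v$ of group $g$.
4. If that GPU has $u_{g,i}$ and $v_{g,i'}$, then $i'=i+a$.

For each condition we give a pair function. When the earlier conditions hold, it is nonnegative and vanishes exactly when its own condition holds.

The function $\Phi_1$ is the sum of the co-location indicators of all pairs among the $4q-1$ listed models, plus the terms $1-[j\sim z_a]$ for $j\in A_a\setminus\{z_a\}$.

The function $\Phi_2$ is the sum of the terms $1-[u_{g,i}\sim s_i]-\sum_a[u_{g,i}\sim z_a]$, the corresponding terms for the $v$'s, and the indicators of the pairs forbidden by condition 2.

Under conditions 1 and 2, a $u$ and a $v$ can meet only on the GPU of some $z_a$. Define

$$\Phi_3=\sum_{g,i,a}[u_{g,i}\sim z_a]+\sum_{g,i',a}[v_{g,i'}\sim z_a]-2\sum_{g,i,i'}[u_{g,i}\sim v_{g,i'}],$$

$$\Phi_4=\sum_{g,i,a}(i+a)^2[u_{g,i}\sim z_a]+\sum_{g,i',a}(i'^2-2ai')[v_{g,i'}\sim z_a]-2\sum_{g,i,i'}ii'[u_{g,i}\sim v_{g,i'}].$$

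Then $\Phi_3$ counts the pairs $(g,a)$ that violate condition 3. Under conditions 1–3, $\Phi_4$ is the sum of $(i+a-i')^2$ over the co-located triples $u_{g,i},v_{g,i'},z_a$.

Take an integer $H=J^{O(1)}$ with $H>3\max_{r,\pi}|\Phi_r(\pi)|$, and put

$$\Phi=H^3\Phi_1+H^2\Phi_2+H\Phi_3+\Phi_4.$$

The term of the first violated condition is positive and outweighs all later terms. So $\Phi\ge0$, with equality exactly when all four conditions hold. Its coefficients are bounded by $J^{O(1)}$.

**The features.** A feature is a triple $\tau=(g,i,a)$, with block $A_a$. Write $u=u_{g,i}$ and $v=v_{g,i+a}$. The feature is active if both $u$ and $v$ are with $z_a$. Let $D_\tau$ be the symmetric matrix whose nonzero entries are

$$D_\tau(u,j)=D_\tau(v,j)=\tfrac12\quad(j\in A_a),\qquad D_\tau(u,v)=-\tfrac b2,$$

together with their transposes.

If $\tau$ is active, the sum in H1 equals $1$ for each member of $A_a$. For $u$ and for $v$, it equals $b/2-b/2=0$.

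In a legal placement, each of the events $u\sim z_a$, $v\sim z_a$ and $u\sim v$ forces $\tau$ to be active. This is because any two of $i$, $a$ and $i+a$ determine the third. So if $\tau$ is inactive, no nonzero entry of $D_\tau$ joins two co-located models. This proves H1.

At most one feature is active for each pair $(g,a)$. There are $bq=N/q$ such pairs, which proves H2.

Join two features of the same group if they agree in $i$, in $a$, or in $i+a$. This graph has degree at most $3(q-1)$. Given an independent set, put each of its pairs with the corresponding block, and put every other movable model with its marker. A block's GPU receives at most $3b\le k$ models, and a marker's GPU receives at most $b+1\le k$. Complete the placement with fillers. It is legal and has the required active set, which proves H3. ∎

**Lemma 3.** For $I=2$, there is a hiding system with $q=1$ and $N=b=\lfloor k/2\rfloor$.

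*Proof.* Take a block $A$ of size $b$, a member $z\in A$, and further models $u_1,\dots,u_b$. Let $\Phi=\sum_{j\in A\setminus\{z\}}(1-[j\sim z])$. Feature $g$ has block $A$ and is active if $u_g\sim z$. Put $D_g(j,u_g)=1$ for $j\in A$, and set all other entries to zero.

Conditions H1 and H2 are immediate. Since $2b\le k$, every set of features is the active set of a legal placement. So H3 holds with the empty graph. ∎

**Lemma 4.** Let $I=2$, and let $r=2^d$ be the largest power of two with $2r-1\le k$. There is a hiding system with $b=r$ and $N=q=r-1$ in which every $D_\tau$ is symmetric.

*Proof.* Take a block $A=\{m_s:s\in\mathbb F_2^d\}$, and an auxiliary model $e_s$ for each $s$ of weight at least two. For such an $s$, let $s'$ be the unit vector at its first nonzero coordinate, and let $s''=s+s'$.

Put $\xi(j)=1-[j\sim m_0]$. On two GPUs, we have $2\xi(j)\xi(l)=\xi(j)+\xi(l)-1+[j\sim l]$. Hence

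$$\Phi=2\sum_{s:\ \text{weight}\ge2}\big(\xi(m_s)+\xi(m_{s'})+\xi(m_{s''})-2\xi(e_s)\big)^2$$

is a pair function with polynomially bounded coefficients.

By induction on the weight of $s$, a legal placement satisfies $\xi(m_s)=\langle a',s\rangle\bmod2$ for a unique $a'\in\mathbb F_2^d$. Every $a'$ occurs, because at most $k$ models are involved and fillers can balance any split of them.

The features are the nonzero vectors $a\in\mathbb F_2^d$, and $a$ is active if $a=a'$. Let $D_a(m_s,m_{\tilde s})=\frac2r(-1)^{\langle a,s+\tilde s\rangle}$, with zero entries outside $A\times A$. For legal $\pi$, orthogonality of characters gives

$$\sum_{l\in\pi(m_s)}D_a(m_s,l)=\frac2r\sum_{z:\ \langle a',z\rangle=0}(-1)^{\langle a,z\rangle}=\mathbf 1[a=a'].$$

This is H1. At most one feature is active, which is H2. Condition H3 holds with the complete graph. ∎

**Completion of the proof.** In Lemma 2, we have $q\ge I/6$ and $b\ge k/5$. In Lemma 4, we have $r\ge\max(2,k/4)$. So the quantity $bN/\sqrt q$ is $\Omega(I^{3/2}k^2)$, $\Omega(k^2)$ and $\Omega(k^{3/2})$ in Lemmas 2, 3 and 4, respectively.

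Put $m=1+\lfloor V/\sqrt{2J}\rfloor$, so that $\Lambda/3\le m\le\Lambda$. Divide the horizon into $m$ epochs, each of length at least $\lfloor T/m\rfloor\ge J^C$. In each epoch, use an independent input from Proposition 1. Any two placement vectors are within distance $\sqrt{2J}$, so every realization has variation at most $V$.

Earlier epochs are independent of the current input and can be regarded as part of the algorithm's seed. The expected regret is therefore at least

$$m\cdot5\cdot10^{-6}\,\frac{bN}{\sqrt q}\sqrt{\frac T{2m}}=\Omega\Big(\frac{bN}{\sqrt q}\sqrt{T\Lambda}\Big).$$

For each algorithm, some realization attains this expectation. ∎

### 4.2 Proof of Theorem 2

Write $Y_t^*=Y(\pi_t^*)$, and let $\mathbb E_t$ denote expectation given the past. Let $d_t$ be the number of models that change GPU between $\pi_t^*$ and $\pi^*_{t+1}$. Then $\sum_t\sqrt{2d_t}\le V$.

**Lemma 5.** Suppose that for every choice of parameters, Algorithm 1 satisfies

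$$\mathbb E_t\hat L_t=L_t,\qquad\|\hat L_t\|_{\rm op}\le M/\alpha,\qquad\mathbb E_t\operatorname{tr}(\bar X_t\hat L_t^2)\le\nu,\tag{8}$$

$$\Delta(Y_1^*\|U)+\sum_{t<T}\big[\Delta(Y^*_{t+1}\|X_{t+1})-\Delta(Y_t^*\|X_t')\big]\le\Gamma.\tag{9}$$

Then regret at most $2\sqrt{GT\Gamma}$ is achievable, where $G=2\nu+2JM$.

*Proof.* Take $\eta=\sqrt{\Gamma/(GT)}$ and $\alpha=\eta M$. If $\alpha>1/2$, the claimed bound is $2\eta GT\ge4J\alpha T>2JT$, and every algorithm achieves it.

Otherwise, put $\tilde X=\exp(\ln X_t-\eta\hat L_t)$. Direct expansion gives

$$\eta\langle\hat L_t,X_t-Y_t^*\rangle=\Delta(Y_t^*\|X_t)-\Delta(Y_t^*\|\tilde X)+\Delta(X_t\|\tilde X).$$

The matrix $X_t'$ is the Bregman projection of $\tilde X$ onto $\mathcal K$, and it is positive definite because $U\in\mathcal K$. The Pythagorean inequality gives $\Delta(Y_t^*\|\tilde X)\ge\Delta(Y_t^*\|X_t')$.

Next use the Golden–Thompson inequality, $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P$ and $Q$. We have $\|\eta\hat L_t\|_{\rm op}\le1$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. Hence

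$$\Delta(X_t\|\tilde X)\le\eta^2\operatorname{tr}(X_t\hat L_t^2)\le2\eta^2\operatorname{tr}(\bar X_t\hat L_t^2).$$

Playing $\bar X_t$ in place of $X_t$ costs at most $2J\alpha$ per slot. Summing over $t$ and taking expectations gives $Reg_T\le\Gamma/\eta+\eta GT$. ∎

**Lemma 6.** The mechanism of Section 3.1 satisfies (8) and (9) with $M=2kJ$, $\nu=4kJ^2$ and $\Gamma=\Gamma_1$.

*Proof.* The latency of $j$ in a set $S\ni j$ is $\langle\theta_j,\mathbf 1_S\rangle$, where $\theta_j(l)=(\beta_{j,t}+W_t(j,l))/k$. Moreover $\mathbb E_t[\mathbf 1_{\pi_t(j)}\mathbf 1_{\pi_t(j)}^\top]=\Sigma_j$, and the range of $\Sigma_j$ contains every such $\mathbf 1_S$. Thus (2) is unbiased.

Define $\Sigma_j^U$ as in (2), with $U$ in place of $\bar X_t$. By permutation symmetry, $\mathbf 1_S^\top(\Sigma_j^U)^+\mathbf 1_S$ is the same for all $S\ni j$. Its average is the rank of $\Sigma_j^U$, which is at most $J$. We have $\Sigma_j\succeq\alpha\Sigma_j^U$, and the two matrices have the same range. By the Cauchy–Schwarz inequality, each summand in (2) is at most $2J/\alpha$ in absolute value. This gives $M$.

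Applying the Cauchy–Schwarz inequality to the $k$ summands of (2) gives

$$\sum_S\bar X_t(S)\hat L_t(S)^2\le4k\sum_j\mathbf 1_{\pi_t(j)}^\top\Sigma_j^+\mathbf 1_{\pi_t(j)}.$$

The right side has expectation $4k\sum_j\operatorname{rank}\Sigma_j\le4kJ^2$.

For $X\in\mathcal K$, the divergence $\Delta(Y(\pi)\|X)$ is the sum of $\ln(1/X(S))$ over the sets $S$ of $\pi$. So the first term of (9) is $I\ln\binom{J-1}{k-1}\le J\ln(eI)$.

If $|S'\setminus S|=d$, then some sequence of $d$ transpositions maps $S$ to $S'$. Therefore

$$\mathrm{Mix}(X)(S')\ge(1-1/T)(TJ^2)^{-d}X(S).$$

Apply this on each GPU. The bracket in (9) is then at most $2I/T+d_t\ln(TJ^2)$. Finally, $d_t\le J$ gives $\sum_td_t\le V\sqrt J$. ∎

**Lemma 7.** For $I=2$ and symmetric inputs, the mechanism of Section 3.2 satisfies (8) and (9) with $M=2J$, $\nu=8J^2$ and $\Gamma=\Gamma_2$.

*Proof.* On $\mathbf 1^\perp$ we have $U=\frac J{J-1}\mathrm{Id}$. So the eigenvalues $\lambda_i$ of $\bar X_t$ are at least $\alpha$. In an orthonormal eigenbasis, (4) reads

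$$\hat L_t(i,l)=\frac{\zeta_ix_l+x_i\zeta_l}{\lambda_i+\lambda_l}.$$

Because $L_t$ is symmetric, the right side of (4) has expectation $L_t\bar X_t+\bar X_tL_t$. Uniqueness of the solution gives $\mathbb E_t\hat L_t=L_t$.

We have $\|x\|^2=J$, and (3) gives $\|\zeta\|^2\le4J$. Hence $\|\hat L_t\|_{\rm op}\le\|\hat L_t\|_F\le2J/\alpha$. Also

$$\operatorname{tr}(\bar X_t\hat L_t^2)=\sum_{i,l}\frac{(\zeta_ix_l+x_i\zeta_l)^2}{2(\lambda_i+\lambda_l)}\le2\|\zeta\|^2\,x^\top\bar X_t^{-1}x.$$

Since $\mathbb E_t\,x^\top\bar X_t^{-1}x=J-1$, this proves (8).

For $X\in\mathcal K$, we have $\Delta(xx^\top\|X)=J\ln J-x^\top(\ln X)x$. So the first term of (9) is at most $J\ln J$. The logarithm is operator monotone and $X_{t+1}\succeq(1-1/T)X_t'$. Hence

$$\Delta(Y_t^*\|X_{t+1})\le\Delta(Y_t^*\|X_t')+2J/T.$$

The matrix $Y^*_{t+1}-Y^*_t$ has rank at most two and trace zero. Its nonzero eigenvalues are $\pm\sqrt{J^2-(J-2d_t)^2}$, which are at most $2\sqrt{Jd_t}$ in absolute value. The spectrum of $X_{t+1}$ lies in $[1/T,J]$. Therefore

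$$\Delta(Y^*_{t+1}\|X_{t+1})-\Delta(Y^*_t\|X_{t+1})\le\sqrt{2J}\,\sqrt{2d_t}\,\ln(TJ).$$

Summing over $t$ proves (9). ∎

Lemma 5 now applies with $G=12kJ^2$ and with $G=20J^2$. Since $2\sqrt{12}<7$ and $2\sqrt{20}<9$, Theorem 2 follows. ∎

## 5 Related work

The closest work falls into two groups.

### 5.1 Learning under interference

Xu et al. [2] provision GPUs from a profiled interference model. Ji et al. [1] schedule online with exogenous latency coefficients. Cohen and Agmon study the learning of partitions with additive pairwise preferences. They treat social cost when the preferences are revealed after each round [12], and Nash stability under semi-bandit and per-agent bandit feedback [13]. Bandits with network interference [14, 15] also observe one outcome per unit, but their actions are treatment assignments on a fixed network.

### 5.2 Combinatorial and matrix bandits

Audibert et al. [5] determine the minimax regret when every selected component is observed. Cohen et al. [4] determine it, up to logarithms, when only the total is observed. The use of a common noise variable to mask many coordinates is their idea. Our hiding systems make this idea work when every model reports separately and the weights must be symmetric.

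The estimator (2) applies the least-squares estimator of Dani et al. [16] to each model. Hazan et al. [17] use matrix entropy for online cut prediction. Bandit principal component analysis [18, 19] treats quadratic losses on the sphere with scalar feedback.

### 5.3 Research gap

To our knowledge, the minimax regret for total latency under per-model feedback had not been determined. For $V=0$, Theorem 2 improves the general bound from [3] by a factor of order $J/\sqrt k$. For symmetric inputs on two GPUs, the factor is of order $J/\sqrt{\ln J}$. Theorem 1 shows that at long horizons, only logarithmic improvements remain. We know of no earlier result in which the value of symmetry for this feedback depends on the number of machines.

## 6 Conclusion and future work

We determined, up to logarithmic factors and at long horizons, the regret of learning pairwise GPU interference from per-model latencies. Symmetry saves a factor $\sqrt k$ on two identical GPUs, and no polynomial factor on three or more.

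The exponent $C$ in the horizon condition is large, and we have not optimized it. The rates at short horizons remain open. The hard inputs use baseline fluctuations that are correlated across models, so independent noise may allow smaller regret. It also remains to treat assignment constraints that hold only on average over time, as the dispatching constraints of [1] do.
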